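# The Schrödinger Bridge Between Short-Range Fluids Has a Coulomb Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion samplers built on the Schrödinger bridge draw from the Boltzmann distribution of a particle system using little noise and a prior of the user's choice. Little is known about the drift they must learn once the system is large. We determine its long-range part exactly. Consider $N$ particles at fixed density in a periodic box of dimension at most three, with a prior and a target of compressibilities $S_0$ and $S_1$. At any bounded noise level, as $N\to\infty$, the bridge multiplies every long density wave of the initial sample by $\sqrt{S_1/S_0}$, and its drift and corrector obey Gauss's law with explicit charges. From a uniform prior in three dimensions, the pair potential of the initial drift has the tail $(1-\sqrt{S_1})/(4\pi|x|)$, even when the energy has finite range. The main hypothesis is the Boltzmann–Gibbs principle of statistical mechanics. We verify all hypotheses for dilute repulsive gases, where the results are therefore unconditional. For these targets we also show that every sampler that starts from the uniform prior and has range $o(N^{1/d})$ has total variation error tending to one.

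## 1 Introduction

Simulating a fluid means drawing the positions $x=(x^1,\dots,x^N)$ of many identical particles from a Boltzmann distribution, such as

$$\nu(x)\propto e^{-E(x)},\qquad E(x)=\sum_{i<j}V(x^i-x^j).\tag{1}$$

The potential $V$ usually has short range, so each particle feels only a few neighbours.

Diffusion samplers replace a long Markov chain by a learned process on a unit time interval,

$$dX_t=b_t(X_t)\,dt+\sigma\,dW_t,\qquad X_0\sim\mu,\quad X_1\sim\nu.\tag{2}$$

Adjoint Sampling (Havens et al., 2025) requires a *memoryless* base process, whose endpoints are independent. The Adjoint Schrödinger Bridge Sampler (ASBS) of Liu et al. (2025) removes this requirement. It allows any prior and small noise, and learns the drift of least kinetic energy by alternating between the drift and a *corrector*. On particle systems, both are graph neural networks.

How such a method scales depends on the function being learned. It is natural to expect that the optimal drift between two short-range systems is itself short-range. A network with a fixed cutoff could then be trained on a small box and used on a large one. Existing theory does not decide this (Table 1). The distribution (1) is far from Gaussian or log-concave, and its interactions do not weaken as $N$ grows.

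**Table 1.** Structural results on high-dimensional bridges and related transport problems.

| Work | Setting | What is determined |
|---|---|---|
| Bunne et al. (2023) | Gaussian marginals | The whole drift |
| Chewi and Pooladian (2022) | Log-concave targets | Bounds on the Jacobian |
| Backhoff et al. (2020) | Mean-field particles | Evolution of the mean density |
| Goldman and Huesmann (2022) | One random point cloud | Its displacement to Lebesgue measure |
| **This paper** | Short-range Gibbs laws | Coupling of long waves and long-range drift |

We show that the expectation is false and find the law that replaces it. Particles are conserved, so a density fluctuation can be damped only by a current that spans its whole wavelength. The optimal current turns out to be an electric field. Our contributions are as follows.

- We identify the long-wave limit of the exact bridge, its drift and its corrector, uniformly over bounded noise levels. The limit depends on the marginals only through their compressibilities (Theorem 3.1).
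- We verify the hypotheses for dilute repulsive gases and obtain a Coulomb pair potential with an explicit charge (Theorem 3.2 and Corollary 3.3).
- We show that giving up kinetic optimality does not help, because no sampler of sub-macroscopic range reaches these targets from a uniform prior (Theorem 3.4).

## 2 Preliminary

Let $d\in\{1,2,3\}$, $\mathbb T=\mathbb R^d/L\mathbb Z^d$ and $N=L^d$, so that the density is one. All objects depend on $N$, and limits are taken as $N\to\infty$. For random variables, $o(1)$ means convergence to zero in $L^2$. We write $G\prec M_N$ if $\|G\|_p\le C_{p,\eta}N^\eta M_N$ for all $p<\infty$ and $\eta>0$.

**Schrödinger bridge (SB).** Let $\mu,\nu$ be smooth positive densities on $\mathbb T^N$, invariant under permutations and common translations of the particles. Let $\varepsilon=\sigma^2$ be any bounded positive sequence. Other noise schedules reduce to this case by a time change.

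The SB minimizes $\mathbb E\int_0^1|b_t|^2dt$ subject to (2). It is described by smooth positive solutions $\varphi_t,\hat\varphi_t$ of the backward and forward heat equations with $\varphi_0\hat\varphi_0=\mu$ and $\varphi_1\hat\varphi_1=\nu$ (Léonard, 2014). These are unique up to a constant, so they inherit the symmetries of the marginals.

We lift increments of paths to $\mathbb R^{dN}$ and put $D=X_1-X_0$. The pair $(X_0,D)$ has density proportional to

$$\hat\varphi_0(x)\,e^{-|D|^2/2\varepsilon}\,\varphi_1(x+D).\tag{3}$$

The path is $X_t=X_0+tD+\sigma\beta_t$, where $\beta$ is an independent Brownian bridge. The drift and the corrector $h$ satisfy

$$b_t=\varepsilon\nabla\log\varphi_t=\frac{\mathbb E[X_1-X_t\mid X_t]}{1-t},\qquad \varepsilon h=\varepsilon\nabla\log\hat\varphi_1=-\mathbb E[D\mid X_1].\tag{4}$$

**Density and pressure waves.** A *wave* is a function $f(x)=\sqrt2\cos(k\cdot x+\theta)$ with $k\in\frac{2\pi}L\mathbb Z^d\setminus\{0\}$. A *long wave* is a sequence of waves with $|k|\le L^{-4/5}$. A limit that holds along every long wave is thus uniform over this range of $k$.

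For $\mu\propto e^{-E}$, let $\nabla^*_\mu A=-\operatorname{div}A+A\cdot\nabla E$ be the adjoint of the gradient in $L^2(\mu)$. Define

$$\xi(x)=N^{-1/2}\sum_if(x^i),\qquad a=|k|^{-2}\nabla\xi,\qquad \Pi_\mu=\nabla_\mu^*a.$$

Here $\xi$ is the density fluctuation, $a$ is the displacement that excites it, and $\Pi_\mu$ is the corresponding pressure fluctuation. Each particle is uniformly distributed, so

$$|a|\le\frac{\sqrt2}{|k|},\qquad\|\nabla a\|_{\rm op}\le\sqrt{\frac2N},\qquad \mathbb E[\Pi_\mu\xi]=|k|^2\,\mathbb E|a|^2=1.\tag{5}$$

**Fluids.** A sequence of smooth functions $U$ is *slow* if $\|U\|_2=O(1)$ and $\|\nabla U\|_2\to0$. For example, $\xi$ is slow along a long wave. A sequence $\mu\propto e^{-E}$ with the symmetries above is a *fluid of compressibility* $S\in(0,\infty)$ if the following hold under $\mu$.

- **(F1)** For each $p$, $\|\xi\|_p$ is bounded uniformly over $N$ and all waves. Along long waves, $\mathbb E\xi^2\to S$.
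- **(F2)** $\|\nabla E\|_\infty\le N^C$ and $\|\nabla^2E\|_{\rm op}\prec1$. Along long waves, $\|\Pi_\mu\|_2=O(1)$.
- **(F3)** Along long waves, $\mathbb E[(\Pi_\mu-\xi/S)\,U]\to0$ for every slow $U$.

The number $S$ is the long-wave limit of the structure factor. Liquid-state theory identifies it with the isothermal compressibility relative to an ideal gas (Hansen and McDonald, 2013). Condition (F3) is a form of the Boltzmann–Gibbs principle (Brox and Rost, 1984): slow observables see the pressure only through the density. The uniform distribution has $\Pi_\mu=\xi$ and is a fluid with $S=1$.

## 3 Coulomb Law of the Schrödinger Bridge

Theorem 3.1 is proved in Section 4. The remaining proofs are in the appendices.

### 3.1 Long-Wave Characteristics of the SB

**Theorem 3.1 (Long waves of the bridge).** *Let $\mu,\nu$ be fluids of compressibilities $S_0,S_1$, and put*

$$s_t=(1-t)\sqrt{S_0}+t\sqrt{S_1},\qquad q_t=\frac{\sqrt{S_0}-\sqrt{S_1}}{s_t}.$$

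*Along every long wave, the SB from $\mu$ to $\nu$ satisfies, for fixed $t$,*

$$\xi(X_t)=\frac{s_t}{s_0}\,\xi(X_0)+o(1),\qquad 0\le t\le1,\tag{6a}$$

$$\nabla\xi(X_t)\cdot b_t(X_t)=-q_t\,\xi(X_t)+o(1),\qquad 0\le t<1,\tag{6b}$$

$$\nabla\xi(X_1)\cdot\varepsilon h(X_1)=q_1\,\xi(X_1)+o(1).\tag{6c}$$

To read (6b), let $\rho_t=\sum_i\delta_{X_t^i}$ be the density and $j_t=\sum_ib^i_t\,\delta_{X^i_t}$ the current. Tested against long waves, at the scale $\sqrt N$ of the fluctuations, (6b) says that

$$\operatorname{div}j_t=q_t\,(\rho_t-1).$$

This is Gauss's law for particles of charge $q_t$ in a neutralizing background. Convergence is in $L^2$, so the law holds for typical individual samples. The charge does not depend on the noise, and it vanishes exactly when $S_0=S_1$.

**How memory affects the alternation.** By (6a), the correlation between the initial and final long waves tends to one, which is the opposite extreme from the memoryless condition.

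This has a consequence for ASBS. An exact stage maps $\hat\varphi_1$ to $P(\mu/P(\nu/\hat\varphi_1))$, where $P$ is the heat operator. In the variable $\log\hat\varphi_1$, its derivative at the solution is

$$g\mapsto\mathbb E\big[\,\mathbb E[g(X_1)\mid X_0]\,\big|\,X_1\big].$$

The Rayleigh quotient at $g=\xi$ tends to one by (6a). The linearized iteration therefore has no contraction rate independent of $N$.

### 3.2 Coulomb Forces from Finite-Range Energies

**Theorem 3.2 (Dilute repulsive gases are fluids).** *Let $V\ge0$ be smooth, even and compactly supported, with*

$$0<v:=\int_{\mathbb R^d}(1-e^{-V})<\tfrac18.$$

*Then (1) is a fluid. Its compressibility satisfies $S<1$ and $S=1-v+O(v^{3/2})$.*

Any fixed potential of this kind meets the condition at low density or high temperature.

For a uniform prior, the long-range force can be exhibited directly. Define

$$\Psi(x)=-\varepsilon\,\mathbb E\big[\log\varphi_0(X_0)\mid X_0^1-X_0^2=x\big]+\varepsilon\,\mathbb E\log\varphi_0(X_0).$$

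By independence of the particles, $-\sum_{j\ne i}\nabla\Psi(x^i-x^j)$ is the least-squares approximation of $b_0^i$ by pair forces. Write $\hat\Psi(k)=\int_{\mathbb T}\Psi(x)e^{-ik\cdot x}dx$, and let $\mathsf G$ be the mean-zero Green function of $-\Delta$ on the unit torus.

**Corollary 3.3 (Coulomb pair potential).** *Let $\mu$ be uniform and let $\nu$ be a fluid of compressibility $S$. Then*

$$\sup_{0<|k|\le L^{-4/5}}\Big|\,|k|^2\hat\Psi(k)-(1-\sqrt S)\Big|\to0,$$

*and $L^{d-2}\Psi(L\,\cdot)\to(1-\sqrt S)\,\mathsf G$ as distributions. If $\nu$ satisfies only (F1), every limit point of $|k|^2\hat\Psi(k)$ along long waves lies in $[1-\sqrt S,\,1]$.*

In three dimensions, $\mathsf G(x)\sim1/(4\pi|x|)$ near the origin, which gives the tail stated in the abstract. The last assertion shows that (F1) and $S<1$ already force a tail of Coulomb order. Conditions (F2) and (F3) fix its charge.

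### 3.3 Samplers of Finite Range

Consider a sampler that starts from the uniform prior and gives each particle its own independent noise. We say it has *range $R$* if:

- no particle ends farther than $R$ from its starting point;
- the final position of a particle is a function of the labels, initial positions and noises of the particles that start within distance $R$ of it.

No continuity, symmetry or optimality is assumed.

**Theorem 3.4 (Finite range fails).** *Let $\nu$ be a fluid with $S<1$. If $p$ is the output law of a sampler of range $R=o(L)$, then $\|p-\nu\|_{\rm TV}\to1$.*

For example, take $n$ Euler steps of a $K$-layer message-passing network with cutoff $r_c$, where no step moves a particle by more than $\ell$. This sampler has range $n(Kr_c+2\ell)$. If that quantity is $o(N^{1/d})$, the sampler fails however it is trained. Changing a sampler on an event of vanishing probability, for instance by truncating its Gaussian noise, does not affect the conclusion.

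## 4 Theoretical Analysis

The obstacle to proving Theorem 3.1 is a mismatch of scales. In three dimensions, microscopic rearrangement has a kinetic cost of order $L^3$, while one of the longest waves costs only $L^2$. Leading-order cost comparisons cannot detect that wave. We instead use an exact inequality implied by (3), which forces the correlation between $\xi(X_0)$ and $\xi(X_1)$ up to its Cauchy–Schwarz limit.

The first ingredient says that particles do not travel far.

**Lemma 4.1 (Displacements).** *If $\mu,\nu$ satisfy (F1), then $|X_t-X_s|^2\prec M:=\max(N,L^2)$ for all $s,t$.*

Along a long wave, and for $d\le3$,

$$|k|^2N^{-1/2}M,\qquad|k|^2M^{1/2},\qquad|k|N^{-1/2}M^{1/2}\qquad\text{are all at most }L^{-1/10}.\tag{7}$$

Since $\|\nabla^2\xi\|_{\rm op}\le\sqrt2|k|^2N^{-1/2}$, Taylor's formula then gives

$$\nabla\xi(X_s)\cdot(X_t-X_s)=\xi(X_t)-\xi(X_s)+o(1).\tag{8}$$

The second ingredient carries the optimality of the bridge. For smooth vector fields $A,B$ on $\mathbb T^N$ and $t\in\{0,1\}$, define the nonnegative symmetric form

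$$\mathcal Q_t(A,B)=\varepsilon^{-1}\,\mathbb E\operatorname{Cov}\big(A(X_t)\cdot D,\;B(X_t)\cdot D\;\big|\;X_t\big).$$

Write $\nabla_AB=(A\cdot\nabla)B$.

**Lemma 4.2 (An uncertainty inequality for bridges).** *With all fields evaluated at $X_0$,*

$$\mathcal Q_0(A,B)=\mathbb E\big[A\cdot B+(\nabla^*_\mu A)(B\cdot D)-(\nabla_AB)\cdot D\big].\tag{9}$$

*The same identity holds for $\mathcal Q_1$ with $(X_0,\mu,D)$ replaced by $(X_1,\nu,-D)$. Moreover,*

$$\big(\mathbb E[A(X_0)\cdot B(X_1)]\big)^2\le\big(\mathcal Q_0(A,A)+\varepsilon\|\nabla_\mu^*A\|_2^2\big)\big(\mathcal Q_1(B,B)+\varepsilon\|\nabla^*_\nu B\|_2^2\big).\tag{10}$$

The third ingredient writes the part of the pressure not explained by the density as the divergence of a field much smaller than $a$.

**Lemma 4.3 (Fast part of the pressure).** *For a fluid $\mu$ and a long wave, there are smooth vector fields $r$ such that, for $X\sim\mu$,*

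$$\nabla_\mu^*r=\Pi_\mu-\xi/S+o(1),\qquad \mathbb E\|\nabla r\|_{\rm HS}^2\le N^{o(1)},\qquad\mathbb E[|r(X)|^2G]\le N^{o(1)}.$$

*The last bound holds for every nonnegative $G\prec1$ defined on the same probability space as $X$.*

**Proof of Theorem 3.1.** Put $\xi_t=\xi(X_t)$ and $\gamma=\mathbb E[\xi_0\xi_1]$.

*Step 1: the fast pressure does not couple to the wave.* By (5), (7), (8), (9) and Lemma 4.1,

$$|k|^2\mathcal Q_0(a,a)=1+\mathbb E[\Pi_\mu(X_0)(\xi_1-\xi_0)]+o(1).\tag{11}$$

This is bounded, by (F1) and (F2).

Take $r$ from Lemma 4.3. Choosing $G=1$ and $G=|D|^2/M$ gives $\|r\|_2\le N^{o(1)}$ and $\big\||r||D|\big\|_2\le N^{o(1)}M^{1/2}$. Hence (9), Cauchy–Schwarz and (7) yield

$$|k|^2\mathcal Q_0(r,r)\le N^{o(1)}|k|^2M^{1/2}\to0.$$

The form $\mathcal Q_0$ is nonnegative, so also $|k|^2\mathcal Q_0(r,a)\to0$.

Now expand $|k|^2\mathcal Q_0(r,a)$ by (9). The first term is at most $N^{o(1)}|k|$ in absolute value, and the third is at most $N^{o(1)}|k|^2N^{-1/2}M^{1/2}$. Both vanish, so the middle term vanishes too. By (8), this means

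$$\mathbb E\big[(\Pi_\mu(X_0)-\xi_0/S_0)(\xi_1-\xi_0)\big]\to0.$$

Substitute this in (11), and repeat the argument for the reversed bridge. We obtain

$$|k|^2\mathcal Q_0(a,a)=\frac\gamma{S_0}+o(1),\qquad|k|^2\mathcal Q_1(a,a)=\frac\gamma{S_1}+o(1).\tag{12}$$

In particular, $\liminf\gamma\ge0$.

*Step 2: the correlation is maximal.* We have $|a(X_1)-a(X_0)|\le\sqrt{2/N}\,|D|$. Thus (5) and (7) give $|k|^2\,\mathbb E[a(X_0)\cdot a(X_1)]\to1$.

Apply (10) with $A=B=a$ and multiply by $|k|^4$. The terms $\varepsilon|k|^2\|\Pi\|_2^2$ vanish, so (12) gives

$$1\le\frac{\gamma^2}{S_0S_1}+o(1).$$

Cauchy–Schwarz gives $\gamma^2\le S_0S_1+o(1)$. Therefore $\gamma\to\sqrt{S_0S_1}$, and

$$\mathbb E\big(\xi_1-\sqrt{S_1/S_0}\,\xi_0\big)^2\to S_1-2S_1+S_1=0.$$

*Step 3: intermediate times, drift and corrector.* By (8),

$$\xi_t=\xi_0+t\,\nabla\xi(X_0)\cdot D+\sigma\nabla\xi(X_0)\cdot\beta_t+o(1).$$

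The term containing $\beta_t$ is centred with variance at most $\varepsilon|k|^2$. Using (8) again, $\xi_t=(1-t)\xi_0+t\xi_1+o(1)$, which proves (6a).

It follows that $\xi_1-\xi_t=-(1-t)q_t\xi_t+o(1)$ and $\xi_0-\xi_1=q_1\xi_1+o(1)$. Rewrite the left sides with (8), expanding at $X_t$ and $X_1$ respectively. Conditioning on these points and using (4) gives (6b) and (6c). ∎

## 5 Related Works

**Bridge-based samplers.** Liu et al. (2025) identify the stages of ASBS with iterative proportional fitting and deduce convergence for a fixed system. Koshizuka et al. (2026) learn the same bridge with trust regions. Theorem 3.1 describes the common solution of these methods. Blessing et al. (2026) avoid the alternation by giving up kinetic optimality. Theorem 3.4 does not depend on the training objective, so it also constrains such samplers when they have finite range and a uniform prior. Xi (2026) proves size-uniform bounds on local marginals of local score models on graphs. The obstruction here concerns moving, conserved particles and long-wave statistics.

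**Structure of entropic transport.** Formula (6a) has the form of the noiseless Gaussian interpolation (Bunne et al., 2023). Gaussian limits of the marginals alone do not imply it, because the waves could be coupled to the microscopic variables that dominate the cost. Step 1 excludes this. Chewi and Pooladian (2022) applied the Cramér–Rao inequality to the conditional laws of entropic couplings. Inequality (10) is an averaged inequality of the same type that requires no convexity.

**Transport of point processes.** The Poisson equation describes the matching of given random point clouds (Caracciolo et al., 2014; Ambrosio et al., 2019; Goldman and Huesmann, 2022). Lemma 4.1 uses the upper bound from that literature, and (8) is its linearization. In our problem the joint law of the two clouds is the unknown, as in the stationary transport metric of Erbar et al. (2023). That localized displacements preserve large-scale density fluctuations is known in various forms (Gabrielli, 2004; Klatt et al., 2025). Theorem 3.4 is a finite-volume version of this principle in total variation.

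**Equilibrium fluctuations.** Spohn (1986) established the Boltzmann–Gibbs principle for infinite systems of interacting Brownian particles at low density. We need a static version at fixed particle number, and give a separate proof. The resolvent construction in Lemma 4.3 follows Kipnis and Varadhan (1986).

## 6 Conclusion and Limitation

The Schrödinger bridge between two fluids retains and rescales their long density waves. Its drift is Coulombic unless the compressibilities agree. This suggests two design choices for large systems: include an explicit Coulomb term of charge $q_t$ in the network, or choose a prior with the compressibility of the target. We have not proved that either suffices for accurate sampling.

The results concern smooth energies in a periodic box, bounded noise, $d\le3$ and wave numbers at most $L^{-4/5}$. We verified (F1)–(F3) for the uniform distribution and for dilute repulsive gases. For dense liquids they remain assumptions, and confined Lennard-Jones clusters are outside our setting. The Coulomb tail is established through Fourier coefficients and as a distribution, not pointwise.

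## A Proofs

### A.1 Auxiliary Results

**Proof of Lemma 4.1.** Condition on $X_0$ and on the unordered set of final positions. The possible values of $D$ form a countable set $\mathcal D$, indexed by permutations and windings. The factor $\varphi_1$ is constant on $\mathcal D$. By (3), the conditional law of $D$ is therefore proportional to $e^{-|D|^2/2\varepsilon}$.

Let $\mathfrak m=\min_{\mathcal D}|D|^2$. Summing over the destination and winding of each particle separately gives

$$\mathbb E\big[e^{|D|^2/4\varepsilon}\,\big|\,\cdot\,\big]\le e^{\mathfrak m/2\varepsilon}\sum_{\mathcal D}e^{-|D|^2/4\varepsilon}\le e^{\mathfrak m/2\varepsilon}(CN)^N.$$

Hence

$$\mathbb P\big(|D|^2>2\mathfrak m+4\varepsilon N\log(CN)+4\varepsilon u\big)\le e^{-u},$$

and it remains to bound $\mathfrak m=W_2^2(\rho_0,\rho_1)$.

We compare each of $\rho_0,\rho_1$ with Lebesgue measure. Convolving with a standard Gaussian costs at most $dN$ in $W_2^2$. For a density $\rho$ of mass $N$ on $\mathbb T$, we have $W_2(\rho,1)\le2\|\rho-1\|_{\dot H^{-1}}$ (Peyre, 2018). Thus, for $t\in\{0,1\}$,

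$$W_2^2(\rho_t,1)\le2dN+8\sum_{k\ne0}\frac{e^{-|k|^2}}{|k|^2}\Big|N^{-1/2}\sum_je^{ik\cdot X^j_t}\Big|^2.$$

By (F1) and Minkowski's inequality, every $L^p$ norm of the sum is $O(L^2)$, $O(L^2\log L)$ or $O(L^3)$ for $d=1,2,3$ respectively. So $|D|^2\prec M$. The claim for other increments follows from $|\beta_t|^2\prec N$. ∎

**Proof of Lemma 4.2.** Differentiating (3) gives

$$\operatorname{Cov}(D\mid X_0=x)=\varepsilon\,(I+\nabla b_0(x)).$$

Integration by parts gives

$$\mathbb E[(\nabla^*_\mu A)(B\cdot b_0)]=\mathbb E[(\nabla_AB)\cdot b_0+B\cdot\nabla_Ab_0].$$

Since $b_0=\mathbb E[D\mid X_0]$, these two identities prove (9). Time reversal gives the version for $\mathcal Q_1$.

Let $\pi(x,y)$ be the density (3) in the variables $x$ and $y=x+D$. Define

$$s_A=-\frac{\operatorname{div}_x(A(x)\pi)}\pi=\nabla^*_\mu A-\frac{A\cdot(D-\mathbb E[D\mid X_0])}\varepsilon,$$

$$s_B=-\frac{\operatorname{div}_y(B(y)\pi)}\pi=\nabla^*_\nu B+\frac{B\cdot(D-\mathbb E[D\mid X_1])}\varepsilon.$$

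In each line, the two summands on the right are orthogonal. Hence $\varepsilon\|s_A\|_2^2$ and $\varepsilon\|s_B\|_2^2$ are the two factors in (10). The density has Gaussian tails in $y$, so integration by parts gives

$$\mathbb E[s_As_B]=\mathbb E[B\cdot\nabla_ys_A]=-\varepsilon^{-1}\,\mathbb E[A(X_0)\cdot B(X_1)].$$

Cauchy–Schwarz now proves (10). ∎

**Proof of Lemma 4.3.** Put $Z=\Pi_\mu-\xi/S$ and $T=\log N$. By (F1) and (F2), $\|Z\|_2\le C$ and $\|Z\|_\infty\le N^C$. Let $\chi$ be the smooth solution of

$$\chi/T+\nabla_\mu^*\nabla\chi=Z,$$

and set $U=\chi/T$ and $r=\nabla\chi$. Testing the equation against $U$ gives

$$\|U\|_2^2+T\|\nabla U\|_2^2=\mathbb E[ZU].$$

So $U$ is slow and $\|r\|_2^2\le CT$. By (F3), the right side tends to zero. Hence $U=o(1)$ and $\nabla_\mu^*r=Z+o(1)$.

Put $H^2=\mathbb E\|\nabla r\|^2_{\rm HS}$. The maximum principle gives $\|\chi\|_\infty\le T\|Z\|_\infty$. Integration by parts gives

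$$\mathbb E|r|^4=\mathbb E\big[\chi\,(|r|^2\nabla^*_\mu r-2\,r\cdot\nabla_rr)\big],$$

so $\|r\|_4^2\le N^C(1+H)$. For $G\prec1$ and $0<\eta<1$, Hölder's inequality now yields

$$\mathbb E[|r|^2G]\le\|r\|_2^{2-2\eta}\,\|r\|_4^{2\eta}\,\|G\|_{2/\eta}\le C_\eta N^{C\eta}(1+H)^\eta.\tag{13}$$

The integrated Bochner formula reads

$$H^2=\|\nabla_\mu^*r\|_2^2-\mathbb E[r\cdot\nabla^2E\,r].$$

Using (13) with $G=\|\nabla^2E\|_{\rm op}$ gives $H^2\le C+C_\eta N^{C\eta}(1+H)^\eta$. Since $\eta$ is arbitrary, $H\le N^{o(1)}$. Substituting this in (13) proves the last claim. ∎

### A.2 Consequences of Theorem 3.1

**Proof of Corollary 3.3.** Under the uniform prior, differentiation in $x^1$ commutes with averaging over the other particles. By translation invariance,

$$\mathbb E[b_0^1\mid X_0^1]=0,\qquad\mathbb E[b_0^1\mid X_0^1,X_0^2]=-\nabla\Psi(X_0^1-X_0^2).$$

The function $\Psi$ is even. Expanding the sums and integrating by parts gives

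$$\mathbb E[\xi_0\,\nabla\xi(X_0)\cdot b_0]=(N-1)\,\mathbb E\big[f(X^2_0)\,\Delta f(X_0^1)\,\Psi(X_0^1-X_0^2)\big]=-\frac{N-1}N|k|^2\hat\Psi(k).$$

By (4) and (8), the left side is $\gamma-1+o(1)$. Theorem 3.1 gives $\gamma\to\sqrt S$, which proves the first claim.

For an arbitrary wave, the same identity, (F1) and Taylor's formula give $|k|^2|\hat\Psi(k)|\le C(1+L^2|k|^2)$. The Fourier coefficients $L^{-2}\hat\Psi(k)$ of $L^{d-2}\Psi(L\,\cdot)$ are therefore uniformly bounded. Each converges to the corresponding coefficient of $(1-\sqrt S)\mathsf G$, which gives convergence as distributions.

If $\nu$ satisfies only (F1), then (8) and (11) still hold, with $\Pi_\mu=\xi$. Thus $\gamma=|k|^2\mathcal Q_0(a,a)+o(1)\ge-o(1)$. Cauchy–Schwarz gives $\gamma\le\sqrt S+o(1)$. ∎

**Proof of Theorem 3.4.** Fix $J\ge2$ and cut $\mathbb T$ into $J$ equal parallel slabs. Let $n_j$ be the number of particles in slab $j$, and put

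$$\zeta=\sqrt{J/N}\,(n_j-N/J)_{j\le J}.$$

Let $\mathcal N$ be a standard Gaussian vector in the hyperplane $\sum_j\zeta_j=0$. Under the uniform prior, $\zeta\Rightarrow\mathcal N$.

Under $\nu$, we have $\zeta\Rightarrow\sqrt S\,\mathcal N$. To see this, approximate each slab indicator in mean square by finitely many waves. Distinct Fourier modes are orthogonal by translation invariance, so (F1) controls the error uniformly in $N$. Then apply (6a) with the uniform prior.

Now consider the sampler. Let $\mathcal F$ record the labels, positions and noises of the particles that start within $2R$ of a slab boundary. The final slab of each of these particles is $\mathcal F$-measurable. Indeed, those within $R$ of a boundary depend only on recorded particles, and the others cannot change slab.

The remaining $N'$ particles also stay in their slabs, and $N'/N\to1$ in probability. Given $\mathcal F$, their counts are multinomial with equal probabilities. So the output $\zeta$ is an $\mathcal F$-measurable shift of a vector whose conditional law tends to that of $\mathcal N$, uniformly over balls. A shifted ball has no more Gaussian mass than the centred ball of the same radius. Hence, for $S<u<1$,

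$$\liminf_N\|p-\nu\|_{\rm TV}\ge\mathbb P\big(S|\mathcal N|^2\le u(J-1)\big)-\mathbb P\big(|\mathcal N|^2\le u(J-1)\big).$$

The right side tends to one as $J\to\infty$. ∎

## B Dilute Repulsive Gases

This appendix proves Theorem 3.2. Let $Y\sim\nu$, let $Y^{-i}$ be the configuration without particle $i$, and write $Y'=Y^{-1}$. For a configuration $\omega$, write $\omega-x$ for its translate, and put

$$\partial_xF(\omega)=F(\omega\cup x)-F(\omega),\qquad m=1-e^{-V},\qquad w(x,\omega)=\prod_{y\in\omega}\big(1-m(x-y)\big).$$

We abbreviate $w(0,\cdot)$ to $w$.

### B.1 Variance Bounds, (F1) and (F2)

Given $Y'$, the particle $Y^1$ has density $w(\cdot,Y')/(N\bar w)$, where

$$\bar w=N^{-1}\int_{\mathbb T}w(x,Y')\,dx\in[1-v,1].$$

This density is at most $2/N$. The number of particles in a set $\Lambda$ is therefore dominated by a binomial variable of mean $2|\Lambda|$. The same holds for the other particles when one particle is fixed.

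Moving one other particle changes this conditional law by at most $2v/(N(1-v))\le1/(2N)$ in total variation. By path coupling, the random-scan Gibbs sampler contracts Hamming distance by the factor $1-1/(2N)$. It is self-adjoint, and bounded functions are Hamming-Lipschitz, so its spectral gap is at least $1/(2N)$. This is the Poincaré inequality under Dobrushin's condition (Wu, 2006). For a function $F$ of unordered configurations, it gives

$$\operatorname{Var}F(Y)\le2N\,\mathbb E\big(F(Y)-F(Y')\big)^2\le4\int_{\mathbb T}\mathbb E\big(\partial_yF(Y')\big)^2dy.\tag{14}$$

Since $\mathbb E\xi=0$ and $|\partial_y\xi|\le\sqrt{2/N}$, applying (14) successively to $\xi,\xi^2,\xi^3,\dots$ proves the moment bounds in (F1).

Call a measurable function $A$ *local* if it depends only on $\omega\cap\Lambda$ for some bounded $\Lambda$, and $|A(\omega)|\le Ce^{C|\omega\cap\Lambda|}$. Call a family of random variables *tame* if it is bounded in every $L^p$. Local functions of $Y$ or $Y'$, seen from a fixed point or from a particle, are tame. For local $A$, define

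$$\Phi(A)=N^{-1/2}\sum_if(Y^i)A(Y^{-i}-Y^i),\qquad\Gamma(A)=N^{-1/2}\int_{\mathbb T}f(x)A(Y-x)\,dx.$$

Both are centred, by translation invariance. By (14), their $L^2$ norms are at most $C_A\|f\|_\infty$ for any mean-zero $f$. In particular, translating the wave $f$ by a bounded vector changes them by $O(|k|)$ in $L^2$.

We have $\xi=\Phi(1)$ and

$$\Pi_\nu=\xi+N^{-1/2}|k|^{-2}\sum_{i<j}\big(\nabla f(Y^i)-\nabla f(Y^j)\big)\cdot\nabla V(Y^i-Y^j).$$

With $e=k/|k|$, the Hessian of the wave is $\nabla^2f=-|k|^2f\,e\otimes e$. Taylor expansion leaves an error $O(|k|N^{-1/2})$ for each interacting pair. The total error is centred, so (14) gives

$$\Pi_\nu=\Phi(P_e)+O_{L^2}(|k|),\qquad P_e(\omega)=1-\tfrac12\sum_{x\in\omega}(e\cdot x)\big(e\cdot\nabla V(x)\big).\tag{15}$$

Thus $\|\Pi_\nu\|_2=O(1)$. Also $\|\nabla E\|_\infty\le CN^{3/2}$. Finally, $\|\nabla^2E\|_{\rm op}$ is at most a constant times the largest number of neighbours of a particle, which is $\prec1$. This proves (F2).

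### B.2 The Boltzmann–Gibbs Principle

Fix a long wave and a nonprincipal ultrafilter on the integers. Limits are taken along this ultrafilter until Step 5, which removes the choice. Put

$$\langle A\rangle=\lim\mathbb EA(Y),\qquad z=\lim\mathbb E[1/\bar w],\qquad\Theta=\Phi(1/w).$$

By (14), $\bar w$ concentrates, so $z\langle w\rangle=1$. Also $zv\le v/(1-v)<1/7$. Conditioning on $Y'$ and using $\int f=0$ gives

$$\lim\mathbb E[\Theta\xi]=z.\tag{16}$$

Write $Z\approx Z'$ if $\lim\mathbb E[(Z-Z')U]=0$ for every slow $U$. We will show that every $\Phi(A)$ is equivalent in this sense to a multiple of $\Theta$.

**Step 1: slow observables do not notice a shift.** Let $B$ be local, and put $B_s(\omega)=B(\omega-s)$ and $\psi_i(x)=f(x)B(Y^{-i}-x)$. The vector field

$$F^i=\frac{N^{-1/2}\,s}{w(Y^i,Y^{-i})}\int_0^1\psi_i(Y^i+ts)\,dt$$

is bounded in $L^2$. The factor $1/w$ cancels the conditional density of $Y^i$. Integrating in that variable gives

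$$\mathbb E[F\cdot\nabla U]=\mathbb E\Big[U\,N^{-1/2}\sum_i\frac{\psi_i(Y^i)-\psi_i(Y^i+s)}{w(Y^i,Y^{-i})}\Big].$$

For slow $U$, the left side tends to zero. Replacing $f(\cdot+s)$ by $f$, we conclude that $\Phi(B/w)\approx\Phi(B_s/w)$, uniformly for $s$ in bounded sets.

**Step 2: averaging over shifts.** We claim that every local $A$ satisfies

$$\Phi(A)-z\,\Gamma(Aw)\approx\langle Aw\rangle\,\Theta.\tag{17}$$

Let $B=Aw-\langle Aw\rangle$. Since $\Gamma(1)=0$, the claim is that $\Phi(B/w)\approx z\Gamma(B)$.

Take a smooth, even, compactly supported probability density $\kappa$. For $R\ge1$, put $\kappa_R=R^{-d}\kappa(\cdot/R)$ and

$$\bar B=\int\kappa_R(s)B_s\,ds,\qquad\alpha(\omega)=\sum_{x\in\omega}\frac{\kappa_R(x)}{w(x,\omega\setminus x)}.$$

Step 1 gives $\Phi(B/w)\approx\Phi(\bar B/w)$.

The variables $\bar B(Y)$ and $\alpha(Y)$ are tame uniformly in $R$. Their means tend to $0$ and $z$, and their variances are $O(R^{-d})$ by (14). Interpolating between $L^2$ and $L^8$ gives

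$$\lim\big(\|\bar B\|_4+\|\alpha-z\|_4\big)\le CR^{-d/6}.\tag{18}$$

The same bound holds for $Y'$, because $Y^1$ lies in the relevant window with probability $O(R^d/N)$.

Now insert a point $y$ into $\omega=Y'$. The change in $\sqrt N\,\Phi(\bar B/w)$ has three parts.

1. The new summand is $f(y)\bar B(\omega-y)/w(y,\omega)$.

2. The factors $1/w$ change for particles within the range of $V$ from $y$. At those particles, $\bar B$ differs from $\bar B(\omega-y)$ by $R^{-1}$ times a tame variable. This follows from $|\kappa_R|\le CR^{-d}$ and $|\nabla\kappa_R|\le CR^{-d-1}$.

3. The factors $\bar B$ change. Their total contribution is
$$\int\sum_{x\in\omega}\frac{f(x)\,\kappa_R(u-x)}{w(x,\omega\setminus x)}\;\partial_{y-u}B\big((\omega\setminus x)-u\big)\,du.$$
Only $u$ within a bounded distance of $y$ contributes. Replace $f(x)$ by $f(u)$, and replace $\omega\setminus x$ by $\omega$ inside $B$. This costs $R|k|+R^{-d}$ times a tame variable, and leaves
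$$\int f(u)\,\alpha(\omega-u)\,\partial_{y-u}B(\omega-u)\,du.$$

The change in $\sqrt N\,z\Gamma(B)$ is the last integral with $z$ in place of $\alpha$. On its support, $\alpha(\omega-u)$ differs from $\alpha(\omega-y)$ by $R^{-1}$ times a tame variable. Hence $\sqrt N\,|\partial_y(\Phi(\bar B/w)-z\Gamma(B))|$ is at most a tame variable times

$$|\bar B(\omega-y)|+|\alpha(\omega-y)-z|+R^{-1}+R|k|.$$

By (14), (18) and Hölder's inequality,

$$\lim\|\Phi(\bar B/w)-z\Gamma(B)\|_2\le CR^{-d/6}.$$

Letting $R\to\infty$ proves (17).

**Step 3: reduction to $\Theta$.** Let $g$ be bounded and depend only on a bounded set $\Lambda_0$. In a cube $\Lambda\supset\Lambda_0$, run the birth-and-death process with generator

$$\mathcal GF(\omega)=z\int_\Lambda w(x,\omega)\,\partial_xF(\omega)\,dx-\sum_{x\in\omega\cap\Lambda}\partial_xF(\omega\setminus x),$$

keeping the points outside $\Lambda$ fixed. Its birth rate is bounded, so it does not explode.

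Let $g_t=e^{t\mathcal G}g$ and $F=\int_0^Tg_t\,dt$. These functions are bounded and local, and $g-g_T=-\mathcal GF$. Put $A(\omega)=\int_\Lambda\partial_xF(\omega+x)\,dx$, where $\omega+x$ is the translate. A change of variables, followed by bounded translations of $f$, gives

$$\Gamma(g)-\Gamma(g_T)=\Phi(A)-z\Gamma(Aw)+o(1)\approx\langle Aw\rangle\,\Theta.\tag{19}$$

To bound $\Gamma(g_T)$, couple the processes started from $\omega$ and $\omega\cup x$ using the same birth proposals, acceptance variables and lifetimes. A discrepancy inside $\Lambda$ dies at rate one. New discrepancies appear at $y$ at rate at most

$$z\,|w(y,\omega)-w(y,\omega')|\le z\sum_{x'\in\omega\triangle\omega'}m(y-x').$$

Their mean intensity is therefore dominated through the kernel

$$K_t=e^{-t}\sum_{n\ge0}\frac{(zt)^n}{n!}\,m^{*n},$$

whose mass is $e^{-(1-zv)t}$. A point outside $\Lambda$ acts as a permanent source. Uniformly in $\omega$, we obtain

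$$|\partial_xg_T|\le2\|g\|_\infty\begin{cases}(K_T*\mathbf 1_{\Lambda_0})(x),&x\in\Lambda,\\[2pt] z\int_0^T(m*K_t*\mathbf 1_{\Lambda_0})(x)\,dt,&x\notin\Lambda.\end{cases}$$

The integral of the right side becomes arbitrarily small if we first take $T$ large and then $\Lambda$ large. By (14), so does $\limsup_N\|\Gamma(g_T)\|_2$, uniformly over waves.

Pairing (19) with $\xi$ and using (16) shows that the numbers $\langle Aw\rangle$ converge along such choices of $T$ and $\Lambda$. Call their limit $c(g)$. Then

$$\Gamma(g)\approx c(g)\,\Theta,$$

where $c(g)$ is determined by $g$, $z$ and $\langle\cdot\rangle$, and does not depend on the wave.

This extends to every local $g$. Indeed, truncate $g$ to configurations with at most $n$ points in its window. By (14), the error in $\Gamma(g)$ vanishes uniformly as $n\to\infty$, and the same pairing argument applies. Combining with (17), every local $A$ satisfies

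$$\Phi(A)\approx c'(A)\,\Theta,\qquad c'(A)=z\,c(Aw)+\langle Aw\rangle.\tag{20}$$

**Step 4: the compressibility.** Take $A=1$ in (20) and pair with $\xi$. We obtain

$$S:=\lim\mathbb E\xi^2=z\,c'(1),\qquad\xi\approx(S/z)\,\Theta,$$

and $S$ does not depend on the wave.

The function $P_e$ in (15) is an affine function of $e\otimes e$, which converges along the ultrafilter. So (20) shows that $\Pi_\nu$ is equivalent to a multiple of $\Theta$. Since $\mathbb E[\Pi_\nu\xi]=1$, that multiple is $1/z$. The bound $1\le\|\Pi_\nu\|_2\|\xi\|_2$ gives $S>0$. Therefore $\Pi_\nu\approx\xi/S$.

To estimate $S$, write $w(\omega)=1-\sum_{x\in\omega}m(x)+\vartheta(\omega)$. Then

$$\Gamma(w)=-\hat m(k)\,\xi+\Gamma(\vartheta),\qquad\hat m(k)\to v,\qquad\partial_x\vartheta=m(x)(1-w).$$

By (14), Cauchy–Schwarz and $\int_{\mathbb T}(1-w(x,Y'))\,dx\le Nv$, we have $\|\Gamma(\vartheta)\|_2^2\le8v^3$. Pair (17) for $A=1$ with $\xi$, and use $z\langle w\rangle=1$. This gives

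$$|S(1+zv)-1|\le z\sqrt{8v^3S}.$$

If $S\ge1$, this implies $Szv\le z\sqrt{8v^3S}$, so $S\le8v<1$, a contradiction. Hence $S<1$. Since $z=1+O(v)$, the same inequality gives $S=1-v+O(v^{3/2})$.

**Step 5: removing the ultrafilter.** The $n$-point correlation functions of $Y$ are at most $2^n$. So $\langle\cdot\rangle$ is the expectation under a point process of intensity one. The conditional density of $Y^1$, together with $\bar w\to1/z$, shows that this process satisfies

$$\Big\langle\sum_{x\in\omega}A(x,\omega\setminus x)\Big\rangle=z\int\big\langle A(x,\omega)\,w(x,\omega)\big\rangle\,dx$$

for bounded local $A$ with compact support in $x$. It is therefore a Gibbs process with potential $V$ and activity $z$ (Nguyen and Zessin, 1979).

For $V\ge0$ and $zv<1/e$, the Kirkwood–Salsburg equations determine this process uniquely, and its intensity is analytic and strictly increasing in $z$ (Ruelle, 1969, Chapter 4). Intensity one thus determines both $z$ and $\langle\cdot\rangle$, and hence also $S$.

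The limits in Step 4 are the same along every ultrafilter, so they are ordinary limits. This proves (F3) and completes (F1). ∎
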